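# The complexity of robust equity location problems on networks with interval and linear vertex weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minmax regret single-facility location problems on networks with uncertain node weights are usually polynomially solvable. Among equity objectives, this has been known for the mean absolute deviation when all weights are linear functions of one parameter. We classify three objectives under two models: the standard interval data model, and linear weights with arbitrarily many interval parameters. For the Gini coefficient, the interval problem is NP-hard even on trees. On any network in which two nodes have positive lower bounds, it can be solved with additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. For rank-weighted sums of the customers' distances, defined by a concave piecewise linear function, the interval problem is polynomially solvable. With linear weights, both problems are strongly NP-hard on trees. The mean absolute deviation problem is polynomially solvable on general networks in both models.

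**Key words:** minmax regret, equity location, Gini coefficient, interval data, computational complexity.

# 1 Introduction

In minmax regret location on networks, the complexity of single-facility problems has appeared to depend mainly on which data are uncertain. With uncertain edge lengths, the 1-median and 1-center problems are strongly NP-hard on general networks [1]. With node weights that vary independently in intervals, polynomial algorithms are known for the center [2], the median [3], and the centdian on a tree [7].

Much less is known for equity objectives, which measure how unequal the customers' travel distances are. Their deterministic versions are well understood [13, 14]. Lopez-de-los-Mozos et al. [11] solved the minmax regret problem for the mean absolute deviation when all weights are linear functions of one parameter. Averbakh, Berman and Leal [4] reduced the complexity to $O(m^2n^3(\log^*n)^2\log n)$ for a network with $n$ nodes and $m$ edges. Both papers construct the optimal objective value explicitly as a function of the parameter. This approach gives no polynomial bound when the number of parameters grows, and the standard interval model has $n$ of them.

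In this paper, we determine which of these problems remain tractable in the interval model, and in the linear model with any number of parameters. The three objectives we study, defined in Section 2, behave in three different ways.

| Objective | Interval weights | Linear weights, any number of parameters |
|---|---|---|
| Gini coefficient | NP-hard (Theorem 1); fully polynomial additive approximation (Theorem 3) | strongly NP-hard (Theorem 2) |
| Ordered objective (concave, piecewise linear, not necessarily monotone) | polynomial (Theorem 4) | strongly NP-hard (Theorem 2) |
| Mean absolute deviation | polynomial (Theorem 5) | polynomial (Theorem 5) |

The facility may be placed at any point of the network. The hardness results hold on trees of maximum degree three, with some nodes of weight zero. The algorithms work on general networks with rational data. For the Gini coefficient, at least two nodes must always have positive weight.

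We know of no earlier standard single-facility problem on a network that becomes NP-hard through interval uncertainty in node weights alone. Our purpose is classification: the polynomials have high degree, and for one parameter the algorithm of [4] is much faster than ours.

Several related models have been studied. Puerto et al. [19] consider minmax regret ordered median problems whose uncertain coefficients lie in a region given by its extreme points, or in a box with order constraints. Banks et al. [5] bound an inequality index when outcomes are known only up to intervals. Jin et al. [10] optimize the worst-case value of a rank-dependent criterion under uncertain probabilities. The last two papers concern a single index. Regret is the difference of two indices, evaluated at the same weights but with different rankings of the customers, and this is the source of the difficulty.

# 2 Notation and the problems

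Let $N(V,E)$ be a connected network with $V=\{v_1,\dots,v_n\}$ and $m$ edges of positive length. As in [4], $N$ also denotes the set of its points, $d$ is the shortest-path distance, and $[i:j]=\{i,\dots,j\}$. All data are rational, and running times are measured in bit operations.

A *scenario* is a vector $w\ge 0$ of node weights with total $W=\sum_iw_i>0$. We write $w(A)$ for the weight of a set $A$ of nodes. The scenario set $U$ has one of two forms:

- *interval weights:* $U=\prod_i[w_i^-,w_i^+]$;
- *linear weights:* $w_i=\beta_i+\sum_{j=1}^k\alpha_{ij}t_j$ for $t\in[0,1]^k$, where $k$ is part of the input.

The second form contains the first. For $k=1$ it is the model of [4, 11]. We use the following functions:

- $M(x,w)=\frac1W\sum_iw_id(v_i,x)$ is the mean distance;
- $F(x,w)=\frac1W\sum_iw_i|d(v_i,x)-M(x,w)|$ is the *mean absolute deviation*;
- $G(x,w)=\sum_{i<j}w_iw_j|d(v_i,x)-d(v_j,x)|$ is the sum of absolute differences;
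- $\Gamma(x,w)=G(x,w)/(W^2M(x,w))\in[0,1]$ is the *Gini coefficient*;
- $\Phi(x,w)=\int_0^\infty g\big(w(\{v:d(v,x)>s\})\big)\,ds$ is the *ordered objective*.

For $\Gamma$, we assume that at least two nodes have positive weight in every scenario, so that $M>0$.

For $\Phi$, the input includes a concave function $g(u)=\min_{j\in[1:K]}(\lambda_ju+\nu_j)$ with $\lambda_1>\dots>\lambda_K$ and $g(0)=0$. If the weights count customers, $\Phi$ multiplies the distance of the $i$-th farthest customer by $g(i)-g(i-1)$. Thus $g(u)=u$ gives the median objective, and $g(u)=\min(u,c)$ gives the total distance of the $c$ worst-served customers (compare [17]). Note that $\Phi$ ranks individual customers, whereas the usual ordered median ranks the products $w_id(v_i,x)$.

For $f\in\{F,\Gamma,\Phi\}$, define
$$R(x,y)=\max_{w\in U}\big(f(x,w)-f(y,w)\big),\qquad Z(x)=\max_{y\in N}R(x,y).$$
The problem is to minimize the maximum regret $Z(x)$ over $x\in N$. We call the three versions MMR-MAD, MMR-GINI and MMR-ORD.

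On an edge, each $d(v_i,\cdot)$ has at most two linear pieces. Cut the edges at all breakpoints and isolated intersection points of these functions. This gives $O(mn^2)$ *elementary segments*, on each of which the distances are affine and have a fixed order. Let $X$ be the set of endpoints of these segments.

**Observation 1.** For $f\in\{\Gamma,\Phi\}$, we have $Z(x)=\max_{y\in X}R(x,y)$.

**Proof.** For fixed $w$, the functions $G$, $M$ and $\Phi$ are affine on an elementary segment. Hence $\Gamma$ and $\Phi$ are monotone on it, and attain their minima at an endpoint. $\square$

We will use the following standard facts. A function $\varphi$ is *submodular* if $\varphi(a)+\varphi(b)\ge\varphi(a\vee b)+\varphi(a\wedge b)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. It is *supermodular* if $-\varphi$ is submodular.

- **(F1)** A convex function of the difference of two variables is submodular. Submodularity is preserved by addition and by minimization over some of the variables. A function on $[1:K]^n$ with increasing differences in every pair of coordinates is supermodular [20].
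- **(F2)** A rational supermodular function on $[1:K]^n$, given by an oracle, can be maximized in time polynomial in $n$, $K$ and the encoding length of its values ([9], Chapter 10).
- **(F3)** Suppose that a polyhedron is defined by inequalities of polynomial encoding length and has a polynomial separation algorithm. Then a linear function can be minimized over it in polynomial time ([9], Chapter 6).
- **(F4)** For first-order formulas over the reals with a fixed number of variables, quantifiers can be eliminated and algebraic solutions found in polynomial time [6].

# 3 A sketch of the ideas

**Hardness.** We construct trees on which only two locations $x$ and $y$ can be optimal. Small changes in edge lengths let us prescribe $G(x,w)-G(y,w)$ within a large family of quadratic polynomials. We choose the polynomial so that there is one tied worst-case scenario for each sign vector of a PARTITION instance. The division by the mean distance in the Gini coefficient then breaks the ties in favor of balanced partitions.

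**Approximation.** The derivative of $\Gamma$ with respect to a node's weight is a convex function of that node's distance. Consequently, a worst-case scenario for a pair $(x,y)$ can be built by scanning the two rankings of the nodes from their ends inward. Exponentially many scans are possible, but they share $O(n^4)$ intermediate states, which permits dynamic programming.

**Exact algorithms.** For $\Phi$, regret is a difference of two concave functions of the weights. After linearizing one of them and maximizing over the weights, we obtain a supermodular function of the chosen slopes. For $F$, once we fix which nodes lie beyond the mean distance, regret depends on the weights through only eleven linear forms, whatever the number of parameters.

# 4 Hardness results for trees

## 4.1 A family of trees.

Let $T\ge1$ and $q=2T+2$. The construction depends on rationals $e_1,\dots,e_q$, $\tau>0$, $\Delta\ge0$ and $\Lambda$ such that
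$$\tau\sum_s|e_s|\le\tfrac14,\qquad \Lambda\ge(q+3)^2W^2\ \text{ in every scenario}. \tag{1}$$
Put $\eta_i=\tau\sum_{s\le i}e_s$. Take a path of length $2\Lambda+\Delta-2$ with ends $x$ and $y$. For $i\in[0:q]$, attach a leaf $v_i$ by an edge of length $1+\eta_i/2$ to the point of the path at distance $\Lambda+i-1+\eta_i/2$ from $x$. Then
$$d(v_i,x)=\Lambda+i+\eta_i,\qquad d(v_i,y)=\Lambda+\Delta-i. \tag{2}$$
The leaves $v_1,v_3,\dots,v_{2T+1}$ and $v_q$ have weight 1. The leaves $v_0,v_2,\dots,v_{2T}$ have uncertain weights that are always at least 1. All other nodes have weight zero.

**Lemma 1.** Let $z\in N\setminus\{x,y\}$. If $z$ lies on the edge incident to $y$, then $\Gamma(z,w)>\Gamma(y,w)$ for all scenarios $w$. Otherwise, $\Gamma(z,w)>\Gamma(x,w)$ for all scenarios $w$.

**Proof.** Moving from $x$ or $y$ along its edge decreases the distances to all $v_i$ equally. This preserves $G>0$ and decreases $M$.

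Every remaining point $z$ is within distance $q+3$ of all $v_i$. Moreover, either its distances to $v_0$ and $v_1$ differ by 1, or its distances to $v_{q-1}$ and $v_q$ differ by $1+\tau e_q\ge3/4$. Hence $\Gamma(z,w)\ge3/(4W^2(q+3))$. On the other hand, $\Gamma(x,w)\le(q+1)/(2\Lambda)$, which is smaller by (1). $\square$

Put $D(w)=\Gamma(x,w)-\Gamma(y,w)$. By Lemma 1, only $x$ and $y$ can be optimal, and
$$Z(x)=\max\{0,\max_U D\},\qquad Z(y)=\max\{0,\max_U(-D)\}.$$

For $s\in[1:q]$, let $W_s=\sum_{i\ge s}w_i$ and $f_s=W_s(W-W_s)$. Let $P=\sum_{s=1}^qW_s$. We abbreviate $G(x,w)$ to $G_x$, and so on. From (2),
$$G_y=\sum_sf_s,\qquad G_x-G_y=\tau\sum_se_sf_s,$$
$$M_x=\Lambda+\frac{P+\tau\sum_se_sW_s}{W},\qquad M_y=\Lambda+\Delta-\frac PW.$$
Therefore
$$D=\frac{\tau\sum_se_sf_s}{W^2M_x}+\frac{G_y}{W^2}\cdot\frac{M_y-M_x}{M_xM_y}. \tag{3}$$
Finally, let $Y_l=W_{2l}-W/2$ for $l\in[1:T]$.

**Lemma 2.** Let $\gamma_1,\dots,\gamma_T$ be rationals, and let $L$ be a rational affine function of $Y_1,\dots,Y_T,W$. We can compute $e_1,\dots,e_q$ such that $e_{2l-1}+e_{2l}=-\gamma_l$ for $l\in[1:T]$, and
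$$\sum_se_sf_s=\sum_l\gamma_l\left(Y_l^2-W^2/4\right)+L.$$
Here $\sum_s|e_s|$ is at most three times the sum of the absolute values of the $\gamma_l$ and the coefficients of $L$.

**Proof.** We have $W_{2l-1}=W_{2l}+1$, $W_{q-1}=2$ and $W_q=1$. Hence
$$1=f_q-\tfrac12f_{q-1},\qquad W=f_q+1,$$
$$Y_l=\tfrac12(f_{2l}-f_{2l-1}-1),\qquad Y_l^2-W^2/4=-f_{2l}.$$
Substitute these identities. $\square$

## 4.2 Interval weights.

PARTITION asks whether given positive integers $c_1,\dots,c_h$ admit signs $\sigma_j\in\{-1,1\}$ with $\sum_j\sigma_jc_j=0$. It is NP-complete [8]. Let $C=\sum_jc_j$ and $T=2h$.

The reduction uses a large integer $H$. In this subsection, the constants hidden in $O(\cdot)$ are bounded by fixed polynomials in $h$ and $C$. They do not depend on $H$ or on the scenario. Thus $H$ can be taken to be a sufficiently large fixed polynomial in $h$ and $C$, and all numbers have polynomial encoding length.

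**The instance.** Define a reference scenario $w^0$ by $w^0_{2l}=2C+1$ for $l\in[1:T]$, with $w^0_0$ chosen so that the total weight is $H$. A superscript 0 denotes a value at $w^0$. The uncertainty intervals are given by
$$|w_{4j-2}-w^0_{4j-2}|\le c_j,\qquad |w_{4j}-w^0_{4j}|\le 2C\qquad(j\in[1:h]),$$
and $w_0\in[\omega,H]$. The number $\omega\in[H/4,H/2]$ will be chosen last. In all cases, $H/4\le W\le2H$, and $W_s=O(1)$ for $s\in[1:q]$.

Put
$$u=W-H,\qquad p_j=Y_{2j-1}-Y^0_{2j-1},\qquad z_j=w^0_{4j-2}-w_{4j-2}.$$
Then $|z_j|\le c_j$ and $Y_{2j}-Y_{2j}^0=p_j+z_j$. Let $\gamma_l=-2$ for odd $l$ and $\gamma_l=1$ for even $l$, and define
$$\Psi=\sum_l\gamma_l(Y_l-Y_l^0)^2-2\sum_jc_j^2-u^2.$$
Since $(p+z)^2-2p^2=2z^2-(p-z)^2$,
$$\Psi=-\sum_j\left[(p_j-z_j)^2+2(c_j^2-z_j^2)\right]-u^2\le0. \tag{4}$$

Let $r=1+h/4$. Since $\sum_l\gamma_l=-h$, the quadratic part of $rW^2+\Psi$ is $\sum_l\gamma_l(Y_l^2-W^2/4)$. By Lemma 2, we can choose $e_s=O(H^2)$ so that
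$$\sum_se_sf_s=rW^2+\Psi.$$
Set $\Lambda=H^3$, $\tau=1/\Lambda$ and $\Delta=4P^0/H$. Then (1) holds for large $H$, and (3) becomes
$$\Lambda^2D=\left(r+\frac{\Psi}{W^2}\right)\frac{\Lambda}{M_x}+\frac{G_y}{W^2}\,(M_y-M_x)\,\frac{\Lambda^2}{M_xM_y}. \tag{5}$$

Here $\Psi/W^2=O(1)$, and both $\Lambda/M_x$ and $\Lambda/M_y$ equal $1+O(H^{-4})$. Also,
$$\frac{G_y}{W^2}=\frac{P+O(1/H)}{W},\qquad M_y-M_x=\frac{4P^0W/H-2P+O(1/H)}{W}.$$
Put $J=P-P^0W/H$ and $r^*=r+2(P^0/H)^2$. Completing the square gives
$$\Lambda^2D=r^*+\frac{\Psi-2J^2}{W^2}+O(H^{-3}). \tag{6}$$
Since $P=3+\sum_l(2W_{2l}+1)$ and $W_{2l}-W_{2l}^0=Y_l-Y_l^0+u/2$, we have
$$J=6\sum_jz_j+4\sum_j(p_j-z_j)+(2h-P^0/H)\,u. \tag{7}$$
Let $\delta=1/(13h)$ and $\rho=r^*-\delta^2/(8H^2)$.

**Lemma 3.** For every $\omega\in[H/4,H/2]$ the following holds. If a partition exists, then $\Lambda^2Z(x)>\rho+\delta^2/(16H^2)$. Otherwise, $\Lambda^2Z(x)<\rho-\delta^2/(16H^2)$.

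**Proof.** Suppose that $\sum_j\sigma_jc_j=0$, and put $\sigma_{h+1}c_{h+1}=0$. Starting from $w^0$, subtract $\sigma_1c_1$ from $w_0$. For each $j$, subtract $\sigma_jc_j$ from $w_{4j-2}$, and add $2\sigma_jc_j-\sigma_{j+1}c_{j+1}$ to $w_{4j}$. The resulting scenario is feasible, and has $u=0$ and $p_j=z_j=\sigma_jc_j$. By (4) and (7), $\Psi=J=0$. Thus (6) gives $\Lambda^2Z(x)\ge r^*-O(H^{-3})$.

Now suppose that no partition exists. We claim that $\Psi-2J^2\le-\delta^2$ in every scenario. This is clear if $\Psi<-\delta^2$. Otherwise, (4) shows that $|u|$, $|p_j-z_j|$ and $c_j-|z_j|$ are all at most $\delta$. Let $\sigma_j$ be the sign of $z_j$. By (7),
$$\Big|J-6\sum_j\sigma_jc_j\Big|\le13h\delta=1.$$
The sum is a nonzero integer, so $|J|\ge5$, and the claim follows. Since $W\le2H$, (6) gives $\Lambda^2Z(x)\le r^*-\delta^2/(4H^2)+O(H^{-3})$. $\square$

It remains to place $Z(y)$ between the two cases of Lemma 3.

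**Lemma 4.** In polynomial time, we can find $\omega\in[H/4,H/2]$ such that $|\Lambda^2Z(y)-\rho|\le\delta^2/(32H^2)$.

**Proof.** Let $\zeta_l=W_{2l}-W_{2l}^0=O(1)$. Substituting $Y_l-Y_l^0=\zeta_l-u/2$ gives
$$\Psi=-ru^2-u\sum_l\gamma_l\zeta_l+\sum_l\gamma_l\zeta_l^2-2\sum_jc_j^2.$$
By (6),
$$-\Lambda^2D=r\big((H/W-1)^2-1\big)+O(1/H). \tag{8}$$
In particular, $-\Lambda^2D\le O(1/H)$ whenever $W\ge H/2$.

Next consider $W\le H/2$. The functions $G_y/W^2$, $M_x-\Lambda$ and $M_y-\Lambda$, together with their first derivatives in the uncertain weights, are $O(1/H)$. By (5), the first derivatives of $\Lambda^2D-\Psi/W^2$ are therefore $O(H^{-2})$. For $i\in[0:T]$ we obtain
$$\frac{\partial(-\Lambda^2D)}{\partial w_{2i}}=\frac{u}{W^2}\Big(\frac{2rH}{W}+\sum_{l\le i}\gamma_l\Big)+O(H^{-2}).$$
The expression in parentheses is at least $(h+4)-(h+1)=3$, and $u/W^2\le-2/H$. So all these derivatives are negative.

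Let $\varphi(\omega)$ be the value of $-\Lambda^2D$ when every weight is at its lower bound. The two cases above show that $\Lambda^2Z(y)=\varphi(\omega)$ whenever $\varphi(\omega)\ge1$. By (8),
$$\varphi(H/4)=8r+O(1/H),\qquad \varphi(H/2)=O(1/H).$$
Also, $\rho=r+O(H^{-2})$ with $r\ge5/4$. The function $\varphi$ can be evaluated exactly and has derivative $O(1/H)$. Hence $O(\log H)$ bisection steps find the required $\omega$. $\square$

With this $\omega$, the unique optimal location is $y$ if a partition exists, and $x$ otherwise. Comparing the optimal value with $(\rho-\delta^2/(16H^2))/\Lambda^2$ also distinguishes the two cases. We have proved the following.

**Theorem 1.** For MMR-GINI with interval weights, both finding an optimal location and computing the optimal value are NP-hard, even on trees of maximum degree three.

## 4.3 Linear weights.

**Theorem 2.** With linear weights, where the number of parameters is part of the input, MMR-GINI and MMR-ORD are strongly NP-hard on trees of maximum degree three. For MMR-ORD, the reduction uses a function $g$ that is not monotone.

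**Proof.** We reduce from unweighted MAX CUT [8]. Consider a graph with $k$ vertices and $T$ edges, and a target $c\in[2:T]$. Assign a parameter to each vertex. If the $l$-th edge joins vertices $i$ and $j$, put $\zeta_l=t_i-t_j$. Put $\zeta_0=\zeta_{T+1}=0$.

In the tree of Subsection 4.1, let $w_{2l}=3+\zeta_l-\zeta_{l+1}$ for $l\in[0:T]$. Then $W=4T+5$ is constant, and $W_{2l}-\zeta_l$ is an integer constant. Lemma 2, with all $\gamma_l=1$, gives polynomially bounded $e_s$ such that
$$\sum_se_sf_s=Q(t):=\sum_l\zeta_l^2-\frac{2c-1}{4}.$$
The sum $\sum_l\zeta_l^2$ has minimum zero. By convexity, its maximum is the size of a maximum cut. Therefore $\max\{0,\max Q\}-\max(-Q)$ is at least $1/2$ if a cut of size at least $c$ exists, and at most $-1/2$ otherwise.

Take $\Delta=0$, and let $1/\tau$ be a polynomially bounded integer satisfying the first condition in (1). By (3), a polynomially bounded $\Lambda$ ensures both (1) and
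$$|\Lambda W^2D/\tau-Q|\le1/8.$$
Thus the unique optimal location for MMR-GINI is $y$ if the cut exists, and $x$ otherwise. All numerators and denominators in the instance are polynomially bounded.

For MMR-ORD, let $\hat g$ be the linear interpolant of $u(W-u)$ at the integers $0,\dots,W$. Set $g(u)=\hat g(u)-\theta u$, where $\theta=\tau/(8W(2q+1))$. For $l\in[1:T]$ and $s\in\{2l-1,2l\}$,
$$\hat g(W_s)=f_s-|\zeta_l|(1-|\zeta_l|),$$
and $\hat g(W_s)=f_s$ for $s\in\{q-1,q\}$. Using $\hat g(u)=\hat g(W-u)$ and $e_{2l-1}+e_{2l}=-1$, we get
$$\Phi(x,w)-\Phi(y,w)=\tau\Big(\sum_l|\zeta_l|-\frac{2c-1}4\Big)-\theta W(M_x-M_y).$$
The expression in the large parentheses has the same maximum and minimum as $Q$. The last term has absolute value at most $\tau/8$.

It remains to check that Lemma 1 holds for $\Phi$. Moving from $x$ or $y$ along its edge increases $\Phi$, because $g(W)<0$. At the remaining points, $\Phi\ge-\theta W(q+3)$. Finally, $\Phi(x,w)\le W^2(q+1)-\theta W\Lambda$, which is smaller for a suitable polynomially bounded $\Lambda$. So the optimal location again decides the MAX CUT instance. $\square$

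# 5 An approximation scheme for the Gini coefficient

In this section, $N$ is a general network and the weights are intervals. We first approximate $R(x,y)$ for fixed rational points $x$ and $y$. Put $a_i=d(v_i,x)$ and $b_i=d(v_i,y)$, and write $\Gamma(a,w)$ for $\Gamma(x,w)$. Since two nodes have positive lower bounds, $W$ and $M$ lie between $2^{-L}$ and $2^L$ at all points and in all scenarios, for some $L$ polynomial in the input size.

## 5.1 The structure of worst-case scenarios.

Sort the nodes by nondecreasing $a_i$ to form the *$a$-list*, and by nondecreasing $b_i$ to form the *$b$-list*. Break ties arbitrarily. A *peeling* is a sequence of moves that empties both lists. A *single move* deletes the first or last node of one list. A *joint move* deletes from both lists a node that is currently at an end of each.

A scenario *fits* a peeling if the following two conditions hold:

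- $w_i=w_i^+$ whenever $v_i$ leaves the $a$-list before it leaves the $b$-list;
- $w_i=w_i^-$ whenever $v_i$ leaves the $b$-list before it leaves the $a$-list.

A node deleted by a joint move may have any weight in its interval.

**Lemma 5.** Some maximizer of $\Gamma(a,w)-\Gamma(b,w)$ over $U$ fits a peeling.

**Proof.** Let $S=\sum_jw_ja_j$. Differentiating $\Gamma=G/(WS)$ gives $\partial\Gamma(a,w)/\partial w_i=I_{a,w}(a_i)$, where
$$I_{a,w}(s)=\frac{\sum_jw_j|s-a_j|-\Gamma(a,w)(Ws+S)}{WS}. \tag{9}$$
This is a convex function of $s$.

For $\eta>0$, choose positive vectors $a^\eta$ and $b^\eta$ that increase strictly along their respective lists and tend to $a$ and $b$ as $\eta\to0$. Let $w^\eta$ maximize over $U$ the function
$$\Gamma(a^\eta,w)-\Gamma(b^\eta,w)+\eta\sum_iw_i\big((a_i^\eta)^2-(b_i^\eta)^2\big).$$
By (9), its derivative in $w_i$ at $w^\eta$ has the form $A(a_i^\eta)-B(b_i^\eta)$, where $A$ and $B$ are strictly convex and do not depend on $i$. Give $v_i$ the key $A(a_i^\eta)$ in the $a$-list and the key $B(b_i^\eta)$ in the $b$-list.

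Repeatedly delete an entry whose key is largest among all entries remaining in the two lists. If the same node remains in the other list with the same key, delete it from both. By strict convexity, each deleted entry is at an end of its list, so this is a peeling.

If $v_i$ leaves the $a$-list first, the derivative in $w_i$ is positive, and therefore $w_i^\eta=w_i^+$. If it leaves the $b$-list first, the derivative is negative, and $w_i^\eta=w_i^-$. Thus $w^\eta$ fits the peeling.

Along some sequence $\eta\to0$, the peeling is constant and $w^\eta$ converges. The perturbed objectives converge uniformly on $U$. The limit is therefore a maximizer, and it fits the same peeling. $\square$

## 5.2 Approximating the regret for a pair of points.

**Lemma 6.** $R(x,y)$ can be computed with additive error $\varepsilon\in(0,1)$ in time polynomial in $1/\varepsilon$ and the encoding length of the instance, $x$ and $y$.

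**Proof.** We use dynamic programming with the standard technique of trimming the state space (see [21]). Let $\delta$ be a sufficiently small constant multiple of $\varepsilon/n$.

*Rounding.* Let $\Omega_i$ consist of $w_i^-$ and all numbers $2^{-B}(1+\delta)^j$, $j\ge0$, that lie in $[w_i^-,w_i^+]$. Take the maximizer from Lemma 5, and round the weight of each jointly deleted node down to $\Omega_i$. The result fits the same peeling.

The derivatives (9) are at most exponential in the input size. Hence, for a polynomially bounded integer $B$, rounding the weights smaller than $2^{-B}$ changes each Gini coefficient by at most $\delta$. Rounding the other weights changes each coefficient by a factor of at most $(1+\delta)^2$. Since $\Gamma\le1$, the total loss is $O(\delta)$.

*States.* A state is the pair of remaining lists, so there are $O(n^4)$ states. In a single move, the state determines the weight of the deleted node, because it shows whether that node is still in the other list. In a joint move, we try all weights in $\Omega_i$. Every path from the initial state to the final state thus defines a feasible scenario.

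*Records.* Suppose that the remaining $a$-list occupies positions $l,\dots,r$, and index $a$ by position. We keep five nonnegative numbers:

- the weights $P^-$ and $P^+$ deleted from the left and from the right;
- $Q=\sum_{j<l}w_j(a_l-a_j)+\sum_{j>r}w_j(a_j-a_r)$;
- the sum $S$ of $w_ja_j$ over deleted nodes;
- the sum $G$ of $w_iw_j|a_i-a_j|$ over unordered pairs of deleted nodes.

Deleting position $l$, with weight $\omega$, performs the simultaneous updates
$$G\leftarrow G+\omega\big(Q+P^+(a_r-a_l)\big),\qquad S\leftarrow S+\omega a_l,$$
$$Q\leftarrow Q+(P^-+\omega)(a_{l+1}-a_l),\qquad P^-\leftarrow P^-+\omega.$$
The update of $Q$ is omitted if the list becomes empty. Deletion at the right is symmetric. Together with the five numbers for the $b$-list, these form a *record*. For a given state, move and weight, the update is an affine map of the record with nonnegative coefficients.

*Trimming.* Every nonzero coordinate of a record lies between $2^{-B'}$ and $2^{B'}$ for a polynomially bounded $B'$. Divide this range into classes of ratio $1+\delta$, and give zero its own class. Process the states in order of decreasing total list length. At each state, keep one record for each combination of classes that occurs. This leaves $O((B'/\delta)^{10})$ records per state.

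Affine maps with nonnegative coefficients preserve coordinatewise multiplicative approximation. By induction, after $j$ moves of the rounded maximizer's peeling, some retained record is within a factor $(1+\delta)^j$ of its record in every coordinate. There are at most $2n$ moves.

A final record determines both Gini coefficients, each as $G/((P^-+P^+)S)$. The best final record therefore has value at least $R(x,y)-O(n\delta)$. Its value is at most $R(x,y)$, because it comes from a feasible scenario. $\square$

## 5.3 Choosing the location.

Consider an elementary segment with endpoints $x_0$ and $x_1$, and its point $x=(x_0+\xi x_1)/(1+\xi)$, where $\xi>0$. Since $G$ and $M$ are affine on the segment, $\Gamma(x,w)$ is the average of $\Gamma(x_0,w)$ and $\Gamma(x_1,w)$ with weights proportional to $M(x_0,w)$ and $\xi M(x_1,w)$.

Let $\delta=\varepsilon/3$. Changing $\xi$ by a factor of at most $1+\delta$ changes this average by at most $\delta$. If $\xi\le\delta4^{-L}$ or $\xi\ge4^L/\delta$, the average is within $\delta$ of its value at the corresponding endpoint.

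Sample both endpoints, together with a geometric grid of ratio $1+\delta$ covering the values of $\xi$ between these bounds. Over all segments this gives polynomially many points. For every $x\in N$, some sampled point $x'$ satisfies $|\Gamma(x,w)-\Gamma(x',w)|\le\delta$ for all $w$, and hence $|Z(x)-Z(x')|\le\delta$.

Using Observation 1 and Lemma 6, we estimate $Z$ with error $\delta$ at every sampled point and return the best one. This proves the following.

**Theorem 3.** Consider MMR-GINI on a general network with interval weights, at least two of which have positive lower bounds. A location $x$ with $Z(x)\le\min_NZ+\varepsilon$ can be found in time polynomial in the input size and $1/\varepsilon$.

**Remark.** Unless P = NP, the dependence on $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$, and Theorem 3 does not extend to linear weights. Indeed, on the trees of Section 4, Lemma 1 converts any location into $x$ or $y$ without loss. The gap $|Z(x)-Z(y)|$ is at least inverse exponential in a polynomial of the input size in Theorem 1, and at least inverse polynomial in Theorem 2.

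# 6 Exact algorithms for general networks

## 6.1 The ordered objective.

Here the weights are intervals. We also allow a constraint $W^-\le W\le W^+$ on the total weight, provided that $U$ remains nonempty. If there is no such constraint, let $W^\pm=\sum_iw_i^\pm$.

Add a dummy customer with weight in $[0,W^+-W^-]$ and distance zero to every location. It does not affect $\Phi$, and it lets us assume that the total weight is exactly $W^+$. In this subsection, $n$ and $V$ include the dummy.

Fix $x$. For $\pi\in\mathbb R^n$, define
$$\varphi(\pi)=\max_{w\in U}\big(\Phi(x,w)+\pi\cdot w\big).$$
Since $\Phi(x,\cdot)$ is a nonnegative combination of terms $g(w(A))$, linear programming evaluates $\varphi$ in polynomial time.

The next lemma uses two ideas from discrete convex analysis: conjugacy for nested concave functions [15], and the relation between L-convexity and multimodularity [16]. We give a direct proof. Write $\mathbf 1_A$ for the indicator vector of $A$.

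**Lemma 7.** If $A\subseteq B\subseteq V$ and $\alpha,\beta\ge0$, then
$$\varphi(\pi+\alpha\mathbf 1_A+\beta\mathbf 1_B)+\varphi(\pi)\ge\varphi(\pi+\alpha\mathbf 1_A)+\varphi(\pi+\beta\mathbf 1_B).$$

**Proof.** Number the nodes so that their distances from $x$ satisfy $a_1\ge\dots\ge a_n=0$. Then
$$\Phi(x,w)=\sum_{s<n}(a_s-a_{s+1})g(u_s),$$
where $u_0=0$, $u_n=W^+$ and $u_s-u_{s-1}=w_s$. Dualize the last equations with multipliers $\rho_s$. Linear programming duality gives
$$\begin{aligned}\varphi(\pi)=\min_{\rho\in\mathbb R^n}\Big\{&\rho_nW^++\sum_i\max_{w_i\in[w_i^-,w_i^+]}(\pi_i-\rho_i)w_i\\&+\sum_{s<n}\max_{u\in[0,W^+]}\big[(a_s-a_{s+1})g(u)+(\rho_s-\rho_{s+1})u\big]\Big\}.\end{aligned}$$
Each term is linear, or is a convex function of the difference of two variables. By (F1), $\varphi$ is submodular.

Apply submodularity to $\pi$ and $\pi+\alpha\mathbf 1_A-\beta\mathbf 1_{V\setminus B}$. Since $A$ and $V\setminus B$ are disjoint,
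$$\varphi(\pi+\alpha\mathbf 1_A-\beta\mathbf 1_{V\setminus B})+\varphi(\pi)\ge\varphi(\pi+\alpha\mathbf 1_A)+\varphi(\pi-\beta\mathbf 1_{V\setminus B}).$$
The total weight is fixed, so $\varphi(\pi'+\beta\mathbf 1_V)=\varphi(\pi')+\beta W^+$ for every $\pi'$. Adding $\beta W^+$ to both sides proves the lemma. $\square$

**Lemma 8.** For rational points $x$ and $y$, the value $R(x,y)$ and a maximizing scenario can be found in polynomial time.

**Proof.** Sort the nodes by nonincreasing distance from $y$. This gives nested sets $B_1\subset\dots\subset B_{n-1}$ and numbers $\ell_s\ge0$ such that $\Phi(y,w)=\sum_s\ell_sg(w(B_s))$. Write $-g(u)=\max_j(-\lambda_ju-\nu_j)$ and exchange the maxima, as is usual for a difference of concave functions (see [12]). We obtain $R(x,y)=\max\psi$ over $[1:K]^{n-1}$, where
$$\psi(j_1,\dots,j_{n-1})=\varphi\Big(-\sum_s\ell_s\lambda_{j_s}\mathbf 1_{B_s}\Big)-\sum_s\ell_s\nu_{j_s}.$$
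Increasing $j_s$ adds a nonnegative multiple of $\mathbf 1_{B_s}$ to the argument of $\varphi$. The sets $B_s$ are nested, so Lemma 7 shows that $\psi$ has increasing differences in every pair of coordinates. By (F1) and (F2), $\psi$ can be maximized in polynomial time. The linear program that evaluates $\varphi$ at the optimum supplies the scenario. $\square$

**Theorem 4.** MMR-ORD with interval weights, with or without bounds on the total weight, can be solved exactly in polynomial time on a general network. The concave piecewise linear function $g$ is part of the input.

**Proof.** On an elementary segment, $Z$ is the maximum of the affine functions $\Phi(\cdot,w)-\Phi(y,w)$ over $y\in X$ and $w\in U$. Subdivide $U$ by all hyperplanes $w(A)=u$, where $A\subseteq V$ and $u$ is a breakpoint of $g$. Regret is affine in $w$ on each cell, so only vertices of the subdivision are needed. These vertices have polynomial encoding length.

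Hence the epigraph of $Z$ over the segment is a polyhedron defined by inequalities of polynomial encoding length. Observation 1 and Lemma 8 provide a separation algorithm for it. By (F3), we can minimize $Z$ on each of the $O(mn^2)$ segments and select the best solution. $\square$

## 6.2 The mean absolute deviation.

For $F$, we project the scenario set into a space of fixed dimension. Projections of this kind are a standard tool in low-rank optimization (see [18]).

**Theorem 5.** MMR-MAD with linear weights can be solved exactly in polynomial time on a general network, even when the number $k$ of parameters is part of the input. In particular, this holds for interval weights. The optimal location and value are returned as real algebraic numbers.

**Proof.** Fix an elementary segment $I$ with coordinate $x$, on which $d(v_i,x)=d_i+s_ix$. Let $A$ be one of the $n+1$ initial parts of the order of the nodes by nonincreasing distance on $I$. Call $A$ *valid* for $(x,w)$ if its nodes have distance at least $M(x,w)$ and all other nodes have distance at most $M(x,w)$. Some $A$ is always valid.

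The weighted deviations from the mean sum to zero. Hence, for a valid $A$,
$$F(x,w)=\frac2W\sum_{v_i\in A}w_i\big(d_i+s_ix-M(x,w)\big). \tag{10}$$
Both the validity of $A$ and the right side of (10) depend on $w$ only through $W$ and the five linear forms
$$\sum_iw_id_i,\qquad\sum_iw_is_i,\qquad w(A),\qquad\sum_{v_i\in A}w_id_i,\qquad\sum_{v_i\in A}w_is_i.$$

For a competing point $y$ on a segment $I'$, with an initial part $B$, we need five more forms. Let $\Pi_{I',A,B}\subset\mathbb R^{11}$ be the image of $U$ under these eleven forms. It is an affine image of $[0,1]^k$, and hence a sum of $k$ line segments.

Suppose that this polytope has dimension $p\ge1$. Each facet is parallel to $p-1$ linearly independent segments of the sum. Enumerating these choices gives $O(k^{10})$ candidate normals within the affine hull. For each normal, the supporting inequality is found by maximizing a linear function over $[0,1]^k$. Thus a linear description of $\Pi_{I',A,B}$ can be computed in polynomial time. The case $p=0$ is immediate.

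For $x\in I$, the inequality $Z(x)\le\rho$ is now equivalent to the following statement:

> For all $(y,\sigma)\in\mathbb R\times\mathbb R^{11}$ and all triples $(I',A,B)$: if $y\in I'$, $\sigma\in\Pi_{I',A,B}$, and $A$ and $B$ are valid, then the difference of the two expressions (10) is at most $\rho$.

There are polynomially many triples, and they share the quantified variables. After clearing the positive denominators, the statement involves polynomially many polynomials of bounded degree in the 14 variables $x,\rho,y,\sigma$.

The function $Z$ is continuous, so it attains its minimum on $I$. By (F4), we can find the least feasible $\rho$ and a corresponding $x\in I$ in polynomial time. Comparing the results for all segments $I$ completes the proof. $\square$

# 7 Conclusion

Interval uncertainty in node weights is enough to make a single-facility location problem on a tree NP-hard when the objective is the Gini coefficient. The interval model still has useful structure. It gives a fully polynomial additive approximation scheme for the Gini coefficient, and an exact polynomial algorithm for concave piecewise linear ordered objectives. Unless P = NP, neither result extends to arbitrary linear dependence among the weights. For the mean absolute deviation, the polynomial solvability established in [4, 11] for one parameter holds for any number of parameters.

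We have not determined the complexity of MMR-GINI with interval weights on a path, or that of the exact interval problem for the objective $G/W^2$. It would also be useful to reduce the degrees of the polynomials in Theorems 3–5, as [4] did for the one-parameter problem.

# References

[1] I. Averbakh. Complexity of robust single facility location problems on networks with uncertain edge lengths. *Discrete Applied Mathematics* 127 (2003), 505-522.

[2] I. Averbakh and O. Berman. Minimax regret p-center location on a network with demand uncertainty. *Location Science* 5 (1997), 247-254.

[3] I. Averbakh and O. Berman. Minmax regret median location on a network under uncertainty. *INFORMS Journal on Computing* 12 (2000), 104-110.

[4] I. Averbakh, O. Berman, and M. Leal. Improved complexity results for the robust mean absolute deviation problem on networks with linear vertex weights. Manuscript, November 2016.

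[5] J. Banks, T. Glinnan, and T. Komarova. Bounds on inequality with incomplete data. arXiv:2512.07709.

[6] G.E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Lecture Notes in Computer Science* 33 (1975), 134-183.

[7] E. Conde. A note on the minmax regret centdian location on trees. *Operations Research Letters* 36 (2008), 271-275.

[8] M.R. Garey and D.S. Johnson. *Computers and Intractability.* Freeman, 1979.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[10] G. Jin, R.J.A. Laeven, and D. den Hertog. Robust optimization of rank-dependent models with uncertain probabilities. arXiv:2502.11780.

[11] M.C. Lopez-de-los-Mozos, J. Puerto, and A.M. Rodriguez-Chia. Robust mean absolute deviation problems on networks with linear vertex weights. *Networks* 61 (2013), 76-85.

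[12] T. Maehara and K. Murota. A framework of discrete DC programming by discrete convex analysis. *Mathematical Programming* 152 (2015), 435-466.

[13] O. Maimon. An algorithm for the Lorenz measure in locational decisions on trees. *Journal of Algorithms* 9 (1988), 583-596.

[14] J.A. Mesa, J. Puerto, and A. Tamir. Improved algorithms for several network location problems with equality measures. *Discrete Applied Mathematics* 130 (2003), 437-448.

[15] K. Murota. *Discrete Convex Analysis.* SIAM, 2003.

[16] K. Murota. Note on multimodularity and L-convexity. *Mathematics of Operations Research* 30 (2005), 658-661.

[17] W. Ogryczak and M. Zawadzki. Conditional median: a parametric solution concept for location problems. *Annals of Operations Research* 110 (2002), 167-181.

[18] S. Onn and U.G. Rothblum. Convex combinatorial optimization. *Discrete and Computational Geometry* 32 (2004), 549-566.

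[19] J. Puerto, A.M. Rodriguez-Chia, and A. Tamir. Minimax regret single-facility ordered median location problems on networks. *INFORMS Journal on Computing* 21 (2009), 77-87.

[20] D.M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26 (1978), 305-321.

[21] G.J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing* 12 (2000), 57-74.
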